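\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\muhat}{\widehat\mu}
\newcommand{\Vstar}{V^\star}
\newcommand{\Vhat}{\widehat V}
\newcommand{\Zhat}{\widehat Z}
\newcommand{\vs}{v^\star}
\newcommand{\vh}{\widehat v}
\newcommand{\Cact}{C_{\mathsf{act}}}
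\newcommand{\Cchi}{C_{\chi^2}}
\newcommand{\TV}{D_{\mathsf{TV}}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\title{Clone Early, Prune Late:\\ Parallel Reasoning with Intermittently Accurate Process Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich et al.\ proved that Sequential Monte Carlo (SMC) approximately samples from a reward-tilted language model if the process reward model is accurate, on average, at every step. We show that it suffices for each generation to be scored adequately \emph{once in every $L$ steps}, at unknown times that may depend on the generation. If this holds within a factor $M$ on all but a $\delta$ fraction of the target, a filter with $N$ particles and delayed pruning has total variation error $\delta+O(MHL/N)$ over horizon $H$. The case $L=1$ implies their main theorem up to a constant. Larger windows tolerate a constant rate of false negatives at polynomial cost. We also obtain (1) a lower bound for all one-pass filters that matches $MHL/N$ up to a factor $\log^2N$; (2) the query complexity, up to polynomial factors, when only KL divergences are bounded; and (3) a sharper bound for unmodified SMC under the original hypotheses.
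\end{abstract}

\section{Introduction}

A common way to steer a language model is to grow many partial generations in parallel, score them with a process reward model (PRM), and move computation toward those that score well \citep{zhao,puri}. \citet{source} analyzed the standard algorithm of this kind, Sequential Monte Carlo (SMC), under average-case assumptions on the PRM.

Their assumptions constrain every step, because SMC can delete a prefix on the evidence of one low score. Consider a PRM that is exact except that, at each step, it gives score zero to one percent of the good prefixes. SMC then loses all but an exponentially small part of the target, however many particles it has. \citet[Section 5]{source} report that the divergences in their bound are very large in their experiments, and pose the problem of finding guarantees under weaker notions of discrepancy. This leads to our question:

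\begin{center}
\emph{How often must a process reward model be right for parallel sampling to succeed, and at what cost?}
\end{center}

\subsection{Setting: Sampling with an Unreliable Guide}

A base model $\piref$ generates a path $x_{0:H}$ one step at a time. Given a terminal reward $r^\star\ge0$, we want a sample from $\pistar\propto\piref\cdot r^\star$. The PRM $\Vhat$ approximates the expected reward $\Vstar$ of a prefix. Tilting the law of the $h$-th prefix by $\Vstar$ or by $\Vhat$ gives distributions $\pistar_h$ and $\pihat_h$. We write $\vs_h$ and $\vh_h$ for their densities relative to the base model. These are the true value and the score, each rescaled to have mean one.

The main theorem of \citet[Theorem 1.1]{source} assumes that no step multiplies $\Vstar$ by more than $\Cact$, and that $D_{\chi^2}(\pistar_h\|\pihat_h)\le\Cchi$ for every $h$. It states that the output law $\muhat$ of SMC with $N$ particles satisfies
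\begin{equation}\label{eq:source}
\TV(\muhat,\pistar)\le\sqrt{H^2\Cact(\Cchi+1)/N}.
\end{equation}

\subsection{Theoretical Contributions: Sampling from Occasional Good Scores}

\paragraph{Contribution I: One good score per window suffices.}
We replace the two hypotheses by a single weaker one. Our algorithm, \emph{SMC with Delayed Pruning} (SMC-DP, Algorithm~\ref{alg}), clones a particle as soon as it scores well. It prunes once every $L$ steps, using all $L$ recent scores.

\begin{theorem}[Corollary of Theorem~\ref{thm:main}]\label{thm:intro}
Suppose that, with probability at least $1-\delta$, a path drawn from $\pistar$ satisfies
\[
\vs_h\le M\cdot\max_{(h-L)_+\le s<h}\vh_s\qquad\text{for all }h\in[H].
\]
Then, given a budget of $N\ge2L$ particles, SMC-DP achieves
\[
\TV(\muhat,\pistar)\le\delta+\frac{96\,MHL}{N}.
\]
\end{theorem}

Like SMC, the algorithm takes $H$ parallel rounds and needs only samples from $\piref$ and evaluations of $\Vhat$. It is not told $M$, the normalizing constants, or which scores are reliable. For $L=1$ it is SMC, and the theorem implies \eqref{eq:source} up to a constant. For $L>1$ it covers instances on which every $\chi^2$-divergence is infinite. If the PRM fails with probability $p$ at each step, error $\epsilon$ is achieved with $\widetilde O((H/\epsilon)^{1+\beta})$ particles, where $\beta=\log\Cact/\log(1/p)$ (Corollary~\ref{cor:fail}). For constants $p<1/\Cact$, this is asymptotically fewer than \eqref{eq:source} requires for a \emph{perfect} PRM.

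\begin{remark}[Connection to earlier Monte Carlo methods]
The ingredients of SMC-DP are classical: splitting \citep{kahn}, resampling with auxiliary weights \citep{pitt}, and mixtures of importance distributions \citep{hesterberg,veach}. Postponing decisions until more scores arrive is the idea behind lookahead SMC \citep{lin}. Our contribution is the window criterion, together with a combination of these ingredients that is provably near-optimal for it.
\end{remark}

\paragraph{Contribution II: Sharp guarantees from divergences.}
Theorem~\ref{thm:f} gives upper and lower bounds under a general $f$-divergence. If we know only that $\sum_h\KL(\pistar_h\|\pihat_h)\le S$, then
\[
\exp\Big(\sqrt{2S\log(\Cact)/\epsilon}\Big)
\]
PRM evaluations are sufficient for SMC-DP and necessary for every algorithm, up to factors polynomial in $H,\Cact,1/\epsilon$ (Corollary~\ref{cor:kl}). SMC can need $\exp(\Omega(S/\epsilon))$. We also improve \eqref{eq:source} with its algorithm and hypotheses unchanged: for $\Cchi\le1$, the error of SMC is $O\big(H\Cact/N+H\Cchi\sqrt{\Cact/N}\big)$ (Theorem~\ref{thm:smc}).

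\paragraph{Contribution III: Optimality.}
Every one-pass filter with $N$ particles has error $\Omega(\min\{1,MHL/(N\log^2N)\})$ on some instance with $\delta=0$ (Theorem~\ref{thm:lower}). The dependence of Theorem~\ref{thm:intro} on $M$, $H$, $L$ and $N$ is therefore optimal for this class, up to logarithms.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Appendix~\ref{app:prior} discusses earlier work, and the remaining appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

We use the Markov chain setting of \citet{source}, with countable state spaces. The chain starts at $x_0=\perp$ and moves by $x_{h+1}\sim\piref(\cdot\mid x_h)$. Its value function is $\Vstar(x_h)=\E_{\piref}[r^\star(x_H)\mid x_h]$. The PRM is a function $\Vhat\ge0$ that agrees with $r^\star$ at time $H$. We assume that $Z=\E_{\piref}[r^\star(x_H)]$ and $\Zhat_h=\E_{\piref}[\Vhat(x_h)]$ lie in $(0,\infty)$. For a path $x$ of length at least $h$, put
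\[
\vs_h(x)=\Vstar(x_h)/Z,\qquad \vh_h(x)=\Vhat(x_h)/\Zhat_h,\qquad \rho_h=\vs_h/\vh_h\in[0,\infty].
\]
Throughout, $0/0=0$. Note that $\vs_0=\vh_0=1$.

We regard $\pistar_h$ and $\pihat_h$ as the laws on prefixes $x_{0:h}$ with densities $\vs_h$ and $\vh_h$ relative to $\piref$, and write $\pistar=\pistar_H$. Their ratio $\rho_h$ depends only on $x_h$, so their divergences equal those of the time-$h$ marginals. Our error bounds hold for whole paths, and hence also for the last state. We abbreviate $\chi_h^2=D_{\chi^2}(\pistar_h\|\pihat_h)$.

Some of our results use the following assumption, in which we shorten $\Cact$ to $A$. Theorem~\ref{thm:main} does not need it.

\begin{assumption}[Action-level coverage]\label{as:act}
$\Vstar(x_{h+1})\le A\,\Vstar(x_h)$ whenever $\piref(x_{h+1}\mid x_h)>0$.
\end{assumption}

\section{Theoretical Analysis of Delayed Pruning}\label{sec:results}

\subsection{A Single Criterion for Success}

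\begin{algorithm}[ht]
\caption{SMC with Delayed Pruning (SMC-DP)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Sampler for $\piref$, PRM $\Vhat$, integers $n,L\ge1$.
\State Start with one particle $\perp$ of weight $1$.
\For{$h=0,\dots,H-1$}
\State Let $(x^i_{0:h},w^i)_i$ be the current weighted particles.
\State For $s\le h$, let $\nu_s$ be the distribution $\nu_s(i)\propto w^i\Vhat(x^i_s)$ (uniform if all these products vanish).
\If{$L$ divides $h$} \Comment{pruning step}
\State Let $q$ be the average of $\nu_s$ over $s\in\cI_h:=\{(h-L+1)_+,\dots,h\}$.
\State Draw $nL$ particles i.i.d.\ from $q$. Give each copy of particle $i$ the weight $w^i/(nL\,q(i))$.
\Else \Comment{cloning step, $\cI_h:=\{h\}$}
\State Replace each particle $i$ by $k_i=1+\lfloor n\,\nu_h(i)\rfloor$ copies of weight $w^i/k_i$.
\EndIf
\State Extend every copy independently by one step of $\piref$, keeping its weight.
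\EndFor
\State \textbf{Output:} Particle $i$ with probability proportional to $w^ir^\star(x^i_H)$ (any particle if all these vanish).
\end{algorithmic}
\end{algorithm}

A cloning step adds at most $n$ particles, so Algorithm~\ref{alg} never holds more than $(2L-1)n$. For $L=1$ it is SMC with $n$ particles \citep[Algorithm 1, Option 1]{source}. Our criterion is slightly more general than the one in Theorem~\ref{thm:intro}.

\begin{definition}[Window coverage]\label{def:cover}
Given $L\ge1$ and nonnegative numbers $M=(M_0,\dots,M_{H-1})$, call a path \emph{covered} if
\begin{equation}\label{eq:cover}
\vs_h\le\sum_{s=(h-L)_+}^{h-1}M_s\,\vh_s\qquad\text{for all }h\in[H].
\end{equation}
Let $\delta_L(M)$ be the $\pistar$-probability that a path is not covered. A scalar $M$ stands for the constant sequence.
\end{definition}

\begin{theorem}\label{thm:main}
For every instance, every $n,L\ge1$ and every $M$, the output law of Algorithm~\ref{alg} satisfies
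\[
\TV(\muhat,\pistar)\le\delta_L(M)+\frac{24}{n}\sum_{s=0}^{H-1}M_s .
\]
For $L=1$, the constant $24$ can be replaced by $12$.
\end{theorem}

Theorem~\ref{thm:intro} follows by taking $n=\lfloor N/(2L)\rfloor\ge N/(4L)$. The case $L=1$ already contains the known average-case guarantees for SMC, up to constants.

\begin{corollary}\label{cor:smc}
Under Assumption~\ref{as:act}, SMC with $N$ particles satisfies, for every $K\ge1$,
\[
\TV(\muhat,\pistar)\le7\sum_{h=0}^{H-1}\sqrt{\frac{A(1+\chi^2_h)}{N}}
\qquad\text{and}\qquad
\TV(\muhat,\pistar)\le\pistar\Big(\max_{h<H}\rho_h>K\Big)+\frac{12AKH}{N}.
\]
\end{corollary}

The first bound gives \eqref{eq:source}. The second sharpens the bound $\sum_h\pistar(\rho_h\ge K)+H\sqrt{AK/N}$ of \citet[Theorem 3.5]{source}.

\subsubsection{Handling Frequent Failures}

Both bounds in Corollary~\ref{cor:smc} give up on a path after one severe underestimate. With a longer window, this happens only after $L$ underestimates in a row.

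\begin{corollary}\label{cor:fail}
Suppose that Assumption~\ref{as:act} holds and that, for some $K\ge1$ and $p\in(0,1)$,
\[
\pistar(\rho_h>K\mid x_{0:h-1})\le p\quad\text{almost surely, for all }1\le h<H.
\]
Let $\epsilon\in(0,1)$, $L=\lceil\log(2H/\epsilon)/\log(1/p)\rceil$ and $\beta=\log A/\log(1/p)$. Then SMC-DP achieves error $\epsilon$ with $O\big(KAL\,(2H/\epsilon)^{1+\beta}\big)$ particles.
\end{corollary}

For an example, attach an independent $\mathrm{Ber}(p)$ bit to each intermediate state of any instance. Let $\Vhat=0$ when the current bit is one, and $\Vhat=\Vstar$ otherwise. The hypothesis holds with $K=1$, while $\chi_h^2=\infty$ for $0<h<H$. Any method that never extends a prefix of score zero has error at least $1-(1-p)^{H-1}$.

\subsection{Beyond $\chi^2$: General Divergences}

Let $f:[0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Put $\psi(t)=f(t)/t$ and $\psi(\infty)=\lim_{t\to\infty}\psi(t)$. The $f$-divergence is $D_f(P\|P')=\sum_xP'(x)f(P(x)/P'(x))$, where a term with $P'(x)=0$ means $P(x)\psi(\infty)$. Define
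\[
\Psi(k)=\sum_{i=1}^k\psi(A^i),\qquad \Psi^+(k)=\Psi(k)+f(0)\sum_{i=1}^k(1-A^{-i}).
\]

\begin{theorem}\label{thm:f}
Consider the instances that satisfy Assumption~\ref{as:act} and $\sum_{h=1}^{H-1}D_f(\pistar_h\|\pihat_h)\le S$. Let $k\ge1$ be an integer with $\Psi(k)>0$.
\begin{enumerate}
\item On every such instance, SMC-DP with $L=k$ satisfies
\[
\TV(\muhat,\pistar)\le\frac{S}{\Psi(k)}+\frac{24HA^{k+1}}{n}.
\]
\item Let $A\ge2$ be an integer and $H\ge k+2$. Consider any algorithm that knows $\piref$ and adaptively evaluates $\Vhat$ at $Q$ states of its choice. On some such instance,
\[
\TV(\muhat,\pistar)\ge\min\Big\{1,\frac{S}{\Psi^+(k)}\Big\}-\frac{Q+1}{A^{k+1}}.
\]
\end{enumerate}
\end{theorem}

The two bounds have the same threshold $A^{k+1}$. For KL divergence, the quantity measured in the prompt-switching experiments of \citet{source}, they determine the exponent including its constant.

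\begin{corollary}\label{cor:kl}
Let $D_f=\KL$, let $A\ge2$ be an integer, and let $0<\epsilon\le1/2$. Suppose that $\kappa:=\sqrt{2S/(\epsilon\log A)}$ lies in $[2,H-1]$. The least number $Q^\star$ of PRM evaluations that guarantees error $\epsilon$ on the instances of Theorem~\ref{thm:f} satisfies
\[
\frac{\epsilon}{AH}\,e^{\sqrt{2S\log(A)/\epsilon}}-1\ \le\ Q^\star\ \le\ O\Big(\frac{A^2H^4}{\epsilon}\Big)\,e^{\sqrt{2S\log(A)/\epsilon}}.
\]
SMC-DP attains the upper bound.
\end{corollary}

\subsection{Unmodified SMC: Accurate PRMs}

The bound \eqref{eq:source} stays of order $H/\sqrt N$ as $\Cchi\to0$. In fact, the coefficient of this slow term vanishes linearly in $\Cchi$.

\begin{theorem}\label{thm:smc}
Under Assumption~\ref{as:act}, SMC with $N$ particles satisfies
\[
\max\big\{\TV(\muhat,\pistar),\,\KL(\pistar\|\muhat)\big\}\le\sum_{h=0}^{H-1}\left[\frac{A(2+4\chi_h^2)}{N}+\sqrt{\frac AN}\,\min\Big\{\chi_h^2,\sqrt{\chi_h^2}\Big\}\right].
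\]
\end{theorem}

For instance, if $\Cchi\le\sqrt{\epsilon/H}$, then $O(AH/\epsilon)$ particles suffice, whereas \eqref{eq:source} asks for $AH^2/\epsilon^2$.

\subsection{Limits of One-Pass Filters}

A \emph{one-pass filter with $N$ particles} works in $H$ rounds, starting from $\perp$. In each round it selects at most $N$ parents, with repetition, among the states generated in the previous round. For each parent it receives an independent successor drawn from $\piref$, together with the successor's score. It finally outputs one of the paths generated in the last round. Its choices may be arbitrary randomized functions of everything it has observed. SMC and SMC-DP are one-pass filters.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M\ge8$, $L\ge4$, $N\ge1$ and $H\ge L\lceil\log_2(32N)\rceil$. For every one-pass filter with $N$ particles, there is an instance with $\delta_L(M)=0$ on which
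\[
\TV(\muhat,\pistar)\ge c\min\Big\{1,\frac{MHL}{N\log^2(32N)}\Big\}.
\]
\end{theorem}

The factor $L$ arises because a window offers many candidates for the informative score. The filter does not know the normalizing constants $\Zhat_s$, so it cannot tell which of these scores is truly exceptional.

\section{Discussion}

A PRM can guide accurate parallel sampling even if most of its scores on a typical good generation are far too low. Several questions remain.
\begin{itemize}
\item Theorem~\ref{thm:lower} leaves a $\log^2N$ gap. It also does not cover algorithms that backtrack or read the probabilities of $\piref$. Can these avoid the factor $L$?
\item SMC-DP takes $L$ as input. Can one filter compete with the best window for each path?
\item When $\Cchi$ is of order one and nothing else is assumed, our bounds have the same order as \eqref{eq:source}. The gains depend on the structure of the PRM's errors, such as how long they persist. We have not measured this for trained PRMs.
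\end{itemize}

\appendix

\section{Comparison with Prior Work}\label{app:prior}

\paragraph{Average-case guarantees.}
The closest work is \citet{source}. We take from it the setting and the idea of tracking the population's total true value as a martingale. Its guarantees, and those for the backtracking algorithm of \citet{vgb}, become vacuous once most target paths meet a zero score.

\paragraph{Uniform guarantees.}
Error $O(H/N)$ for SMC is known under uniform bounds at every step \citep{alv,hr}, and under Bellman error $O(1/H)$ \citep{zl}. \citet{stein} give an example on which SMC has error $\Theta(H/N)$. Our theorem reaches this rate without accuracy at every step. \citet{gmr} prove that $\widetilde\Omega(H^2)$ queries are necessary for a constant-factor PRM. Their bound applies to all algorithms. Theorem~\ref{thm:lower} applies to a smaller class, but captures the joint dependence on $M$, $H$, $L$ and the error.

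\paragraph{Divergence conditions.}
For one-step importance sampling, the cost under KL and $f$-divergence conditions is studied by \citet{cd} and \citet{block}. SMC inherits the one-step cost $\exp(\Omega(S/\epsilon))$. To see this, take $H=2$, $r^\star\equiv1$, $x_2=x_1\sim\mathrm{Ber}(2\epsilon)$ and $\Vhat(x_1)=e^{-Sx_1/(2\epsilon)}$, so that $\KL(\pistar_1\|\pihat_1)\le S$. Some particle with $x_1=1$ survives resampling with probability at most $(2\epsilon)^N+N^2e^{-S/(2\epsilon)}$. For $N\ge2$ and $\epsilon\le1/8$, error $\epsilon$ therefore requires $N^2\ge(\epsilon/2)e^{S/(2\epsilon)}$.

\paragraph{Resampling in blocks.}
One can also run SMC on blocks of $L$ actions. With a random offset, Theorem 3.5 of \citet{source} then gives, under the KL condition, an exponent of about $L\log A+S/(L\epsilon)\ge2\sqrt{S\log(A)/\epsilon}$. The best $L$ gives the right order, but the resulting cost is the optimal cost raised to the power $\sqrt2$. Blocks do not give Corollary~\ref{cor:fail}: in the example following it, every intermediate resampling step discards another $p$ fraction of the target.

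\section{Technical Tools}

\begin{lemma}\label{lem:ratio}
If $0\le X\le T\le W$, then $X/W\ge X(2-T)-(W-T)$.
\end{lemma}
\begin{proof}
Both sides are affine in $X$, and the case $X=0$ is clear. For $X=T>0$,
\[
T/W+W-T\ge2\sqrt T-T=1-(1-\sqrt T)^2\ge1-(1-T)^2=T(2-T).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:self}
Let $X\ge0$ be bounded with $\E X\le1$, and let $\tau\in[0,1]$ satisfy $\E\tau\le\theta$. If $\Var(X)\le\E[X\tau]$, then $\Var(X)\le3\theta$, and $\E[X\one_B]\le3\theta$ for every event $B$ with $\PP(B)\le\theta$.
\end{lemma}
\begin{proof}
For any $\xi\in[0,1]$ with $\E\xi\le\theta$, Cauchy--Schwarz gives $\E[X\xi]\le\theta+\sqrt{\theta\Var(X)}\le\frac32\theta+\frac12\Var(X)$. Apply this first to $\xi=\tau$ and then to $\xi=\one_B$.
\end{proof}

\section{Proofs for SMC-DP}

\paragraph{Notation.}
For a function $g$ of $x_{0:h}$, let $\Gamma_h(g)=\sum_iw^ig(x^i)$. The sum runs over the particles at time $h$, before pruning or cloning. Let $\cH_h$ be the history up to that moment. The \emph{children} of a particle are its extended copies. Define
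\[
\tau_h=\frac1n\sum_{t<h}\sum_{s\in\cI_t}M_s\,\Gamma_t(\vh_s),\qquad
\sigma=\max\{h\le H:\tau_h\le1\},\qquad
\theta=\frac{\min\{2,L\}}{n}\sum_{s=0}^{H-1}M_s.
\]
The sequence $\tau_h$ starts at $0$ and is nondecreasing, and $\tau_{h+1}$ is $\cH_h$-measurable. Hence $\sigma$ is a stopping time.

The estimates $\Gamma_t(\vh_s)$ may have heavy tails, and we use only their first moments. The plan is to show that $\tau$ bounds the variance accumulated along every lineage, and to stop the analysis at $\sigma$.

\subsection{Useful Lemmas for SMC-DP}

Call particle $i$ \emph{dropped} at step $h$ if $h$ is a pruning step and $q(i)=0$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $g\ge0$, and suppose that particle $i$ is not dropped at step $h$. Given $\cH_h$, the expected contribution of its children to $\Gamma_{h+1}(g)$ is $w^i\,\E_{\piref}[g\mid x_{0:h}=x^i]$.
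\item[(b)] $\E\Gamma_h(g)\le\E_{\piref}[g]$ for all $g\ge0$. Moreover, $\E\tau_H\le\theta$ and $\PP(\sigma<H)\le\theta$.
\item[(c)] A child created at step $h$, with path $x$ and weight $w$, satisfies $w\,\vh_s(x)\le\Gamma_h(\vh_s)/n$ for all $s\in\cI_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
In either kind of step, the copies of a particle that is not dropped have expected total weight $w^i$. This gives (a). Dropped particles contribute nothing, so the first claim of (b) follows by induction. In particular, $\E\Gamma_t(\vh_s)\le1$ for $s\le t$. A time $s$ belongs to $\cI_t$ only if $t=s$ or $t$ is the least multiple of $L$ with $t\ge s$. These coincide when $L=1$. Thus $\E\tau_H\le\theta$, and Markov's inequality bounds $\PP(\sigma<H)=\PP(\tau_H>1)$.

For (c), we may assume $\vh_s(x)>0$. The parent $i$ then has $\nu_s(i)=w^i\vh_s(x)/\Gamma_h(\vh_s)$. Its weight is divided by $k_i$ or by $nL\,q(i)$, and in either case the divisor is at least $n\nu_s(i)$.
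\end{proof}

For the rest of this subsection, fix a set $E$ of covered paths, and put
\[
F_h=\E_{\piref}[\vs_H\one_E\mid x_{0:h}],\qquad X_h=X_h^E=\Gamma_h(F_h).
\]
We have $F_h\le\vs_h$, and $F_h$ vanishes on prefixes that have no covered extension. Therefore
\begin{equation}\label{eq:F}
F_h\le\sum_{s=(h-L)_+}^{h-1}M_s\vh_s\qquad(h\ge1).
\end{equation}
A particle dropped at step $h$ has $\vh_s=0$ for all $s\in\cI_h$. By \eqref{eq:F}, $F_{h+1}$ vanishes on all its extensions, so $F_h$ vanishes on the particle itself. By Lemma~\ref{lem:basic}(a), $(X_h)$ is thus a martingale, with $X_0=\pistar(E)$.

Consider a particle $i$ at time $h\ge1$. Let $w_1,\dots,w_h$ be the weights along its lineage at times $1,\dots,h$. For $1\le t<h$, define the weight \emph{released} at step $t$ by
\[
d_t=\begin{cases}w_t-w_{t+1}&\text{if $t$ is a cloning step,}\\ w_t&\text{if $t$ is a pruning step.}\end{cases}
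\]
These numbers are nonnegative. Define the particle's \emph{mass} and \emph{charge} by
\[
y_i=w_hF_h(x^i),\qquad c_i=\sum_{t=1}^{h-1}d_tF_t(x^i).
\]
The next lemma is where delayed pruning is used. A single score may have to cover $L$ later steps, but it is paid for at most twice.

\begin{lemma}\label{lem:charge}
Every particle at time $h\ge1$ satisfies $y_i+c_i\le\tau_h$.
\end{lemma}
\begin{proof}
Put $d_h=w_h$. By \eqref{eq:F},
\[
y_i+c_i=\sum_{t=1}^hd_tF_t\le\sum_{s=0}^{h-1}M_s\vh_s\sum_{t=s+1}^{\min\{s+L,h\}}d_t .
\]
Fix $s$, and let $u$ be the least multiple of $L$ greater than $s$. The steps strictly between $s$ and $u$ are cloning steps, so the sum telescopes:
\[
\sum_{t=s+1}^{\min\{u,h\}}d_t=w_{s+1}.
\]
If $u=s+L$ or $u\ge h$, this is the whole inner sum. Otherwise $u<h$ and $s\in\cI_u$, and the remaining terms total at most $\sum_{t=u+1}^{\min\{u+L,h\}}d_t=w_{u+1}$. By Lemma~\ref{lem:basic}(c), we have $w_{s+1}\vh_s\le\Gamma_s(\vh_s)/n$ and, in the second case, $w_{u+1}\vh_s\le\Gamma_u(\vh_s)/n$. After multiplication by $M_s$, these bounds are distinct terms of $\tau_h$. Summing over $s$ proves the claim.
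\end{proof}

To pass from charges to variance, we count pairs of distinct particles, as in second-moment analyses of SMC \citep{cerou}.

\begin{lemma}\label{lem:var}
We have $\Var(X_\sigma)\le3\theta$ and $\E[X_\sigma\one\{\sigma<H\}]\le3\theta$.
\end{lemma}
\begin{proof}
Let $D_0=X_0^2$. For $h\ge1$, summing over the particles at time $h$, let
\[
D_h=\sum_{i\ne j}y_iy_j-\sum_iy_ic_i=X_h^2-\sum_iy_i(y_i+c_i).
\]
We claim that $\E[D_{h+1}\mid\cH_h]\le D_h$. Primes denote quantities at time $h+1$.

At a cloning step, the children's masses are conditionally independent. Each child of $i$ has mean mass $y_i/k_i$ and charge $c_i+(1-1/k_i)y_i$. Hence
\[
\E\Big[\sum_{a\ne b}y'_ay'_b\Bigm|\cH_h\Big]=X_h^2-\sum_i\frac{y_i^2}{k_i},\qquad
\E\Big[\sum_ay'_ac'_a\Bigm|\cH_h\Big]=\sum_iy_i\Big(c_i+y_i-\frac{y_i}{k_i}\Big).
\]
The difference is $D_h$.

At a pruning step, the $nL$ children's masses are conditionally i.i.d.\ with mean $X_h/(nL)$. The first expectation is therefore at most $X_h^2$. If $h\ge1$, each child of $i$ has charge $c_i+y_i$, so the second expectation is $\sum_iy_i(c_i+y_i)$. Here we use that dropped particles have $y_i=0$. If $h=0$, the children have charge zero. This proves the claim.

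By Lemma~\ref{lem:charge}, all masses and charges up to time $\sigma$ are at most $1$, so the stopped processes are bounded. The same lemma gives $X_\sigma^2\le D_\sigma+X_\sigma\tau_\sigma$. Optional stopping gives $\E X_\sigma=X_0$ and $\E D_\sigma\le X_0^2$. Thus $\Var(X_\sigma)\le\E[X_\sigma\tau_\sigma]$, and Lemmas~\ref{lem:self} and~\ref{lem:basic}(b) finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $G$ be the set of covered paths and $\delta=\delta_L(M)=1-\pistar(G)$. Fix any set $E$ of paths, and put $m=\pistar(E\cap G)$ and
\[
X=X_\sigma^{E\cap G}\,\one\{\sigma=H\},\qquad T=X_\sigma^G\,\one\{\sigma=H\},\qquad W=\Gamma_H(\vs_H\one_{G\cup E^c}).
\]
Then $0\le X\le T\le W$. Let $B=\Gamma_H(\vs_H\one_{E\setminus G})$. Given the run, the output lies in $E$ with probability at least $(X+B)/(W+B)\ge X/W$. By Lemma~\ref{lem:ratio},
\[
\muhat(E)\ge2\,\E X-\E[XT]-\E[W-T].
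\]
Lemma~\ref{lem:var} gives $\E X\ge m-3\theta$ and $\E T\ge1-\delta-3\theta$. With Cauchy--Schwarz, it also gives
\[
\E[XT]\le\E\big[X_\sigma^{E\cap G}X_\sigma^G\big]\le m(1-\delta)+3\theta\le m+3\theta .
\]
Finally, $\E W\le1-\pistar(E\setminus G)$ by Lemma~\ref{lem:basic}(b). Substituting these bounds,
\[
\muhat(E)\ge2(m-3\theta)-(m+3\theta)-\big(\delta+3\theta-\pistar(E\setminus G)\big)=\pistar(E)-\delta-12\theta .
\]
Since $E$ is arbitrary, $\TV(\muhat,\pistar)\le\delta+12\theta$. \qed

\subsection{Proofs of Corollaries~\ref{cor:smc} and~\ref{cor:fail}}

\begin{proof}[Proof of Corollary~\ref{cor:smc}]
Take $L=1$ and $n=N$. For the first bound, we may assume that all $a_h:=A(1+\chi_h^2)$ are finite. We have $\E_{\pistar}[\vs_{h+1}/\vh_h]\le A\,\E_{\pistar}[\rho_h]=a_h$, so $\delta_1(M)\le\sum_ha_h/M_h$ by Markov's inequality. Choose $M_h=\sqrt{Na_h/12}$ and use $2\sqrt{12}<7$. For the second bound, choose $M_h=AK$. Every path with $\max_{h<H}\rho_h\le K$ is then covered.
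\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
Take $M=KA^L$. If some $s$ in the window before $h$ has $\rho_s\le K$, then $\vs_h\le A^L\vs_s\le M\vh_s$. Since $\rho_0=1$, an uncovered path has $L$ consecutive times in $[1,H-1]$ with $\rho_s>K$. Thus $\delta_L(M)\le Hp^L\le\epsilon/2$. Take $n=\lceil48MH/\epsilon\rceil$, and note that $A^L\le A(2H/\epsilon)^\beta$.
\end{proof}

\section{Proofs under Divergence Conditions}

\subsection{Proof of Theorem~\ref{thm:f}}

\paragraph{Upper bound.}
The function $\psi$ is nondecreasing on $[1,\infty]$, because $f(t)/(t-1)$ and $(t-1)/t$ are nonnegative and nondecreasing for $t>1$. Since $f\ge0$,
\[
\E_{\pistar}\Big[\sum_{s=1}^{H-1}\psi(\rho_s)\one\{\rho_s\ge1\}\Big]\le S .
\]
Take $M=A^{k+1}$, and suppose that a path violates \eqref{eq:cover} at time $h$. Then $h>k$, since otherwise the window contains time $0$ and $\vs_h\le A^h\le M\vh_0$. For $1\le j\le k$,
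\[
\vs_{h-j}\ge A^{-j}\vs_h>A^{k+1-j}\,\vh_{h-j}.
\]
On this path, the sum inside the expectation is therefore at least $\Psi(k)$. Markov's inequality gives $\delta_k(M)\le S/\Psi(k)$, and Theorem~\ref{thm:main} applies.

\paragraph{Lower bound.}
We use the standard device of a hidden string. States are sequences of actions. Let $p=\min\{1,S/\Psi^+(k)\}$. Under $\piref$, the first action is $a_1\sim\mathrm{Ber}(p)$, and later actions are independent and uniform on $[A]$. For $u\in[A]^{k+1}$, set
\[
r^\star=\one\{a_1=0\}+A^{k+1}\,\one\{a_1=1,\ a_{2:k+2}=u\}.
\]
Let $\Vhat=1$ up to time $k+1$ and $\Vhat=\Vstar$ afterwards. Assumption~\ref{as:act} holds and $Z=1$. At time $1+i$, for $1\le i\le k$, the divergence equals $p\,[\psi(A^i)+(1-A^{-i})f(0)]$. At all other times it is zero. The total is $p\Psi^+(k)\le S$.

Draw $u$ uniformly. An evaluation of $\Vhat$ reveals at most whether one candidate string equals $u$, and the output is one further guess. So the output has $a_1=1$ and $a_{2:k+2}=u$ with probability at most $(Q+1)/A^{k+1}$. This bound then holds for some fixed $u$, while $\pistar$ gives the same event probability $p$. \qed

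\subsection{Proof of Corollary~\ref{cor:kl}}

Take $f(t)=t\log t-t+1$ and write $a=\log A$. Then $\Psi^+(k)=ak(k+1)/2$ and $\Psi(k)\ge\Psi^+(k)-k$. Also $S=\epsilon a\kappa^2/2$ and $A^\kappa=e^{\sqrt{2Sa/\epsilon}}$.

For the upper bound, let $k=\lceil\kappa+2/a\rceil=O(H)$. Then
\[
\Psi(k)\ge\tfrac a2\,k\,(k+1-2/a)\ge\tfrac a2\,\kappa(\kappa+1),
\]
so $S/\Psi(k)\le\epsilon\kappa/(\kappa+1)\le\epsilon-\epsilon/H$. Taking $n=\lceil24H^2A^{k+1}/\epsilon\rceil$ gives error at most $\epsilon$. The algorithm makes at most $2knH$ evaluations, and $A^{k+1}\le e^2A^{\kappa+2}$.

For the lower bound, let $k=\lfloor\kappa\rfloor-1\in[1,H-2]$. Then $\min\{1,S/\Psi^+(k)\}\ge\epsilon(1+1/k)$. Error at most $\epsilon$ therefore requires $Q+1\ge\epsilon A^{k+1}/k\ge\epsilon A^{\kappa-1}/H$. \qed

\subsection{Proof of Theorem~\ref{thm:smc}}

We may assume that every $\chi_h^2$ is finite, so that $\vh_h>0$ on the support of $\pistar$. Run Algorithm~\ref{alg} with $L=1$ and $n=N$, and put
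\[
W_h=\Gamma_h(\vs_h),\qquad Y_h=\Gamma_h(\vh_h),\qquad U_h=\Gamma_h\big((\vh_h-2\vs_h)_+\big).
\]
Then $Y_h\le2W_h+U_h$. When $Y_h>0$, a child of a particle $x$ at time $h$ has weight $Y_h/(N\vh_h(x))$.

\paragraph{Change of measure.}
We use the conditional SMC construction \citep{adh,hr}. Under a law $\QQ$, draw $x\sim\pistar$ and independent uniform slots $I_1,\dots,I_H\in[N]$, and let $I_0=1$. Run SMC, but force slot $I_{h+1}$ to choose parent $I_h$ and move to $x_{h+1}$. Let $w_h$ be the weight in slot $I_h$ at time $h$.

Under the true law $\PP$, this forced choice has probability
\[
\frac{w_h\vh_h(x)}{Y_h}\,\piref(x_{h+1}\mid x_h)=\frac{w_h}{Nw_{h+1}}\,\piref(x_{h+1}\mid x_h).
\]
The product of these probabilities telescopes, and the other slots evolve identically under both laws. Hence, for every history $\omega$ up to time $h$ and every slot $i$,
\[
\QQ(\omega,\ I_h=i)=\PP(\omega)\,w^i\,\vs_h(x^i).
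\]
Summing over $i$ gives $\QQ(\omega)=W_h\PP(\omega)$. Taking $h=H$ gives $\muhat(x)\ge\pistar(x)\,\E_\QQ[1/W_H\mid x]$.

\paragraph{A pointwise bound.}
Condition on $x$, the slots and $\cH_h$. Each unforced slot contributes at most $W_h/N$ to $W_{h+1}$ in expectation. The forced slot contributes at most $A\rho_h(x)Y_h/N$. Let
\[
\xi_h=\frac{A\rho_h(x)Y_h}{NW_h},\qquad \Pi=\prod_{h<H}(1+\xi_h),\qquad \Phi(x)=\E_\QQ[\log\Pi\mid x]\ge0.
\]
The conditional mean of $W_{h+1}$ is at most $(1+\xi_h)W_h$, so $\E_\QQ[W_H/\Pi\mid x]\le W_0=1$. By Cauchy--Schwarz and then Jensen's inequality,
\[
\E_\QQ[1/W_H\mid x]\ge\big(\E_\QQ[\Pi^{-1/2}\mid x]\big)^2\ge e^{-\Phi(x)}.
\]
Thus $\muhat\ge e^{-\Phi}\pistar$. Both divergences in the theorem are therefore at most $\E_{\pistar}\Phi=\sum_h\E_\QQ\log(1+\xi_h)$.

\paragraph{Bounding each term.}
We have
\[
\frac{\rho_hY_h}{W_h}\le2\rho_h+2\,\frac{U_h}{W_h}+(\rho_h-2)_+\frac{U_h}{W_h}.
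\]
Here $\E_\QQ\rho_h=1+\chi_h^2$. Both $t(t-2)_+$ and $(1-2t)_+$ are at most $(t-1)^2$ for $t\ge0$, so
\begin{align*}
\E_\QQ(\rho_h-2)_+&=\E_{\pihat_h}[\rho_h(\rho_h-2)_+]\le\chi_h^2,\\
\E_\QQ[U_h/W_h]&\le\E_\PP U_h\le\E_{\pihat_h}(1-2\rho_h)_+\le\min\{1,\chi_h^2\}.
\end{align*}
Using $\log(1+a+b)\le a+\sqrt b$ for $a,b\ge0$, followed by Cauchy--Schwarz, we obtain
\[
\E_\QQ\log(1+\xi_h)\le\frac{A(2+4\chi_h^2)}{N}+\sqrt{\frac AN\,\chi_h^2\min\{1,\chi_h^2\}}.
\]
Summing over $h$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Intuition and Construction}

The horizon is divided into blocks. A path wins a block, and earns a large reward, by drawing a rare \emph{genuine} mark in each of $k$ consecutive stages. The PRM flags each mark once, which is enough for window coverage. It also flags \emph{decoy} marks, which are more common. The filter cannot separate the two kinds, so its supply of useful particles shrinks geometrically from stage to stage.

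\paragraph{Parameters.}
Set
\[
\ell=\lfloor L/4\rfloor,\quad k=\lceil\log_2(32N)\rceil,\quad J=\Big\lfloor\frac{H}{2\ell k}\Big\rfloor,\quad
\gamma=\min\Big\{\frac1{16J},\frac{M\ell^2}{960Nk}\Big\},\quad p=\frac{8\gamma}{M\ell^2}.
\]
Then $\ell\ge L/8$ and $J\ge H/(4\ell k)\ge1$. Since $M\ge8$,
\begin{equation}\label{eq:param}
\ell^2p\le\gamma\le\tfrac1{16},\qquad 15Nkp\le\tfrac18 .
\end{equation}
Divide the times $0,\dots,2\ell kJ-1$ into $J$ blocks of $k$ stages each. A stage consists of $\ell$ \emph{neutral} times followed by $\ell$ \emph{flag} times. All later times, including $H$, are neutral.

\paragraph{Hidden types.}
In each stage, each $j\in[\ell]$ independently receives a type. With probability $1/2$ it is genuine and has rate $p$. For each $a\in[k]$, with probability $1/(2k)$ it is a decoy of rate $2^{-a}/\ell$. All rates are at most $1/(2\ell)$.

Let $g_{b,i}$ be the number of genuine indices in stage $i$ of block $b$. Put $\omega_{b,i}=\prod_{i'\le i}(p\,g_{b,i'})$, with $\omega_{b,0}=1$. Call block $b$ \emph{regular} if $g_{b,i}\ge\ell/2$ for all $i$. This event has probability at least $2^{-k}$, independently across blocks. Our random instance draws the types conditioned on all blocks being regular.

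\paragraph{Base model.}
A path is \emph{active} in stage $i$ of block $b$ if it has won no earlier block and drew genuine marks in stages $1,\dots,i-1$ of block $b$. On entering the first flag time of the stage, an active path draws mark $j\in[\ell]$ with probability equal to the rate of $j$, and mark $0$ otherwise. An inactive path draws mark $0$. Mark $0$ is not genuine. A path \emph{wins} block $b$ if all its $k$ marks in that block are genuine. The state consists of the time and the list of marks, and all other transitions are deterministic.

\paragraph{Scores and reward.}
At the $j$-th flag time of a stage, $\Vhat$ is the indicator that the mark of this stage is $j$. At neutral times, $\Vhat=R_b:=\gamma/\omega_{b,k}$ on paths that have won block $b$, and $\Vhat=1$ on paths that have won no block. The reward is $\Vhat$ at time $H$.

\subsection{Window Coverage}

\begin{lemma}\label{lem:instance}
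If all blocks are regular, then $\delta_L(M)=0$, and the winning paths have $\pistar$-probability at least $\frac34J\gamma$.
\end{lemma}
\begin{proof}
We have $\omega_{b,k}\le p\ell\le\gamma$. Thus $R_b\ge1$ and $Z\ge1$, and a path from $\piref$ wins some block with probability at most $J\gamma\le1/16$. The winners of each block therefore contribute between $\frac{15}{16}\gamma$ and $\gamma$ to $Z$. It follows that $Z\le17/16$, which proves the second claim. Likewise $\Zhat_s\le2$ at neutral times, so every path has $\vh_s\ge1/2$ there.

Fix a path in the support of $\piref$ and a time $h\ge1$. Let $\Sigma$ be the sum of $\vh_s$ over the window before $h$. Every window contains a neutral time, so $\Sigma\ge1/2$. Since $Z\ge1$, it suffices to show $\Vstar(x_h)\le M\Sigma$.

\emph{Case 1: the path has won a block $b$, and a neutral time lies after the win and before $h$.} The window then contains such a time, so $\Vstar(x_h)=R_b\le2\Sigma$.

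\emph{Case 2: Case 1 fails, and the path has no mark yet or its latest mark is not genuine.} The path has not won. It can win only blocks in which it has not yet drawn a mark, and each of these contributes at most $\gamma$ to its value. So $\Vstar(x_h)\le1+J\gamma\le4\Sigma$.

\emph{Case 3: Case 1 fails, and the latest mark is genuine.} Say it was drawn at time $t$, in stage $i$ of block $b$. Then $t\le h<t+2\ell$ and
\[
\Vstar(x_h)\le2+\gamma/\omega_{b,i}.
\]
As $L\ge4\ell$, the window contains all nonnegative times in $[t-2\ell,t-1]$. If $i=1$, the $\ell$ neutral times before $t$ give $\Sigma\ge\ell/2$, so
\[
\frac{\gamma}{\omega_{b,1}}\le\frac{2\gamma}{p\ell}=\frac{M\ell}4\le\frac M2\Sigma .
\]
If $i\ge2$, the window contains the flag time $s$ of the path's previous mark, which is genuine. There $\Vhat=1$ and $\Zhat_s\le p\,\omega_{b,i-2}$, so
\[
\frac{\gamma}{\omega_{b,i}}\le\frac{4\gamma}{p^2\ell^2\,\omega_{b,i-2}}=\frac M2\cdot\frac1{p\,\omega_{b,i-2}}\le\frac M2\Sigma .
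\]
In both subcases, $\Vstar(x_h)\le(4+M/2)\Sigma\le M\Sigma$.
\end{proof}

\subsection{Analysis of a One-Pass Filter}

\begin{lemma}\label{lem:filter}
On the random instance, a one-pass filter with $N$ particles generates a winner of any given block $b$ with probability at most $\gamma/4$.
\end{lemma}
\begin{proof}
Fix the filter's random bits and regular types for all other blocks. For now, draw the types of block $b$ \emph{without} conditioning on regularity. The run up to the last draw of marks in block $b$ does not involve $R_b$, so it remains well defined.

Let $m_i$ be the number of marks that the filter draws from active parents in stage $i$ of block $b$. Put $\phi(0)=0$ and $\phi(m)=\max\{m,2\ell\}$ for $m\ge1$. We show that
\begin{equation}\label{eq:contract}
\E\phi(m_{i+1})\le\tfrac14\,\E\phi(m_i)\qquad(1\le i<k).
\end{equation}
Let $\cG_i$ be generated by the types of the earlier stages and by all observations preceding the marks of stage $i$. Then $m:=m_i$ is $\cG_i$-measurable, and the types of stage $i$ are independent of $\cG_i$. If $m=0$ then $m_{i+1}=0$, so assume $m\ge1$. Since $2\ell\le\phi(m)\le2\ell N$, one of the $k$ decoy rates, say $\lambda$, satisfies $1/(2\phi(m))<\lambda\le1/\phi(m)$.

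Condition on $\cG_i$ and on the marks of stage $i$. We claim that any mark $j\in[\ell]$ that was drawn is genuine with conditional probability at most $15kp\,\phi(m)$. This is trivial if $p>\lambda$, so assume $p\le\lambda$. Condition further on the types of the other indices of the stage, and let $\eta$ be their total rate. Then $\eta+\lambda\le1/2$. Suppose that, among the $m$ active draws, mark $j$ occurred $d\ge1$ times and mark $0$ occurred $z$ times. The posterior odds of ``genuine'' against ``decoy of rate $\lambda$'' are
\[
k\Big(\frac p\lambda\Big)^d\Big(\frac{1-\eta-p}{1-\eta-\lambda}\Big)^z\le k\,\frac p\lambda\,(1+2\lambda)^m\le2e^2kp\,\phi(m)\le15kp\,\phi(m).
\]
The posterior probability of ``genuine'' is at most these odds, which proves the claim.

The parents used for the marks of stage $i+1$ are determined by $\cG_i$ and the marks of stage $i$, because the intervening transitions and scores are. There are at most $N$ of them, and each is active only if its stage-$i$ mark is genuine. By the claim and \eqref{eq:param},
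\[
\E[m_{i+1}\mid\cG_i]\le15Nkp\,\phi(m)\le\phi(m)/8 .
\]
Also, $m_{i+1}\ge1$ requires a genuine mark in stage $i$, so
\[
2\ell\,\PP(m_{i+1}\ge1\mid\cG_i)\le2\ell\cdot m\ell p\le\phi(m)/8 .
\]
Since $\phi(m')\le m'+2\ell\,\one\{m'\ge1\}$, adding these bounds proves \eqref{eq:contract}.

A winner of block $b$ is therefore generated with probability at most
\[
\ell p\,\E m_k\le\ell p\cdot4^{1-k}\cdot2\ell N\le8N\gamma\,4^{-k}.
\]
Conditioning on block $b$ being regular multiplies this by at most $2^k$. The result is at most $8N\gamma\,2^{-k}\le\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:filter}, a union bound and averaging, there is an instance with all blocks regular on which the filter outputs a winner with probability at most $J\gamma/4$. By Lemma~\ref{lem:instance}, this instance has $\delta_L(M)=0$ and
\[
\TV(\muhat,\pistar)\ge\frac{J\gamma}2\ge\frac12\min\Big\{\frac1{16},\frac{MH\ell}{3840\,Nk^2}\Big\}.
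\]
Since $\ell\ge L/8$ and $k=O(\log(32N))$, the theorem follows.
\end{proof}

\end{document}
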